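\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\lambda}
\newcommand{\e}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{An Exponential Lower Bound for the Alternating Direction Method of Multipliers with the BFGS Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) for a regularized least-squares problem solves a linear system at every iteration. A proximal term removes this cost. Gu and Yamashita proposed to generate the term by the BFGS update, so that the method learns the Hessian and may approach the speed of the classical ADMM. In this paper, we prove that the worst-case iteration complexity of their method is exponential in the number $n$ of variables. For every $\kappa>2$ we construct problems with uniformly bounded condition number on which the method, started from $\kappa$ times the exact Hessian, needs $\exp(cn)$ iterations to reach a fixed accuracy. With the update switched off, the number of iterations is bounded independently of $n$. The exponent is sharp up to a constant factor, and the lower bound extends to the convex Broyden family. We also give a rank-one remedy. It uses only matrix-vector products and has the complexity of the classical ADMM, up to a constant factor and an additive log-determinant term.
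\end{abstract}

\section{Introduction}

This paper deals with the problem
\begin{equation}\label{prob}
\text{minimize}\quad \tfrac12\|Ax-b\|^2+g(x)\qquad\text{subject to}\quad x\in\R^n,
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, and $g$ is a closed proper convex function. Put $f(x)=\frac12\|Ax-b\|^2$ and write \eqref{prob} as the minimization of $f(x)+g(y)$ subject to $x-y=0$. We assume that there is a KKT point $(x^*,y^*,\la^*)$, that is, $x^*=y^*$, $\nabla f(x^*)=\la^*$ and $-\la^*\in\partial g(y^*)$.

For a penalty parameter $\beta>0$, the augmented Lagrangian has the constant Hessian $M=A^\top A+\beta I$ with respect to $x$. Given matrices $B_k\succ0$, the proximal ADMM with the proximal term $\frac12\|x-x^k\|_{T_k}^2$, $T_k=B_k-M$, reads
\begin{equation}\label{admm}
\left\{\begin{aligned}
x^{k+1}&=x^k+s_k,\qquad B_ks_k=r_k:=A^\top b+\la^k+\beta y^k-Mx^k,\\
y^{k+1}&=\arg\min_y\ \bigl\{g(y)+\ip{\la^k}{y}+\tfrac\beta2\|x^{k+1}-y\|^2\bigr\},\\
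\la^{k+1}&=\la^k-\beta(x^{k+1}-y^{k+1}).
\end{aligned}\right.
\end{equation}
The choice $B_k=M$ is the classical ADMM \cite{GM,GlM}. A fixed, easily inverted $B_k\succeq M$ gives the methods of \cite{Eck,FPST}, whose iterations are cheaper but usually more numerous.

Gu and Yamashita \cite{GY} sought the advantages of both. Their method, ADM-BFGS, starts from any $B_0\succeq M$ and, whenever $s_k\ne0$, sets
\begin{equation}\label{bfgs}
B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{Ms_ks_k^\top M}{s_k^\top Ms_k}.
\end{equation}
They proved that $B_k\succeq M$ is preserved, and in their experiments the iteration counts were within a factor of two of those of the classical ADMM. They later extended the method to the Broyden family \cite{GYb} and to indefinite proximal terms \cite{GYi}. This raises the question of whether the speed can be guaranteed. At the least, one would expect that updating $B_0$ with exact curvature information cannot be much worse than keeping $B_0$ fixed.

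The existing theory does not decide the question. The convergence and complexity results in \cite{HLHY,GAM,GY} assume $T_{k+1}\preceq(1+\gamma_k)T_k$ with $\sum_k\gamma_k<\infty$, and their estimates contain the factor $\prod_k(1+\gamma_k)$. In \cite{GY} this condition is enforced by damping the update or by stopping it. Recent splitting methods with learned metrics impose a similar condition or add a correction or a safeguard \cite{WFO,SO,ZGU}. For unconstrained minimization, BFGS can fail on nonconvex functions \cite{Dai,Mas}. On a strongly convex quadratic with Hessian $M$, however, the unit-step method with $M\preceq B_0\preceq\kappa M$ converges at a linear rate independent of $n$, and eventually superlinearly \cite{RN}.

We show that the answer for ADMM is negative. Since $-\la^k\in\partial g(y^k)$ for $k\ge1$, we measure the error by the KKT residual $R_k$ and the initial distance by $D$, where
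\[
R_k^2=\beta\|x^k-y^k\|^2+\|\nabla f(x^k)-\la^k\|_{M^{-1}}^2,\qquad
D^2=\|x^0-x^*\|_M^2+\beta\|y^0-y^*\|^2+\tfrac1\beta\|\la^0-\la^*\|^2 .
\]
Our contributions are the following.
\begin{enumerate}
\item For every $\kappa>2$, ADM-BFGS with $B_0=\kappa M$ can need $\exp(cn)$ iterations to bring $R_k/D$ below a fixed constant, although the condition number of $M$ is bounded independently of $n$ (Theorem \ref{main}). Without the update, a bounded number of iterations suffices. An upper bound shows that the worst case is $\exp(\Theta(n))$.
\item A symmetric rank-one update that approaches $M$ from below reaches $R_k\le\epsilon$ with $O\bigl(1+D^2/\epsilon^2+\log\det(I+A^\top A/\beta)\bigr)$ products with $M$ (Theorem \ref{remedy}).
\end{enumerate}

Section \ref{s:complexity} gives the upper bounds and states the lower bound. The worst-case problem is constructed in Section \ref{s:construction}, and two technical lemmas for it are proved in the appendices. Section \ref{s:remedy} presents the remedy, and Section \ref{s:conclusions} concludes.

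\medskip
\noindent\textbf{Notations:} We write $\|v\|_G^2=v^\top Gv$, $H_k=B_k^{-1}$ and $t_+=\max\{t,0\}$. For any sequence, $\Delta$ is the backward difference, $\Delta v_k=v_k-v_{k-1}$. Dividing $f$, $g$, $\la^k$ and $B_k$ by $\beta$ divides both $R_k^2$ and $D^2$ by $\beta$. We therefore take $\beta=1$ in all lemmas and proofs.

\section{ADMM with the BFGS update and its complexity analysis}\label{s:complexity}

We first collect estimates that hold for every choice of $B_k$. We then specialize them to the BFGS update and state the main theorem.

\subsection{Basic estimates for the proximal ADMM}

Let $V_k=\|y^k-y^*\|^2+\|\la^k-\la^*\|^2$ and $d_k=\|x^{k+1}-y^k\|$. The next lemma is standard; compare \cite{HLHY}.

\begin{lemma}\label{basic}
For any matrices $B_k\succ0$, iteration \eqref{admm} has the following properties.
\begin{enumerate}
\item[(i)] $V_{k+1}\le V_k-d_k^2-2\|A(x^{k+1}-x^*)\|^2-2\ip{T_ks_k}{x^{k+1}-x^*}$ for $k\ge0$.
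\item[(ii)] $\|r_{k+1}-T_ks_k\|\le d_k$ and $R_{k+1}^2\le2d_k^2+2\|T_ks_k\|_{M^{-1}}^2$ for $k\ge1$.
\item[(iii)] $\|r_0\|_{M^{-1}}\le\sqrt3D$ and $\|r_1-T_0s_0\|\le\sqrt{2V_0}+\sqrt{2V_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta y=y^{k+1}-y^k$ and $\Delta\la=\la^{k+1}-\la^k$. From \eqref{admm},
\[
x^{k+1}-y^{k+1}=-\Delta\la,\qquad \nabla f(x^{k+1})-\la^{k+1}=-\Delta y-T_ks_k,\qquad r_{k+1}-T_ks_k=\Delta y+\Delta\la,
\]
and $d_k=\|\Delta y-\Delta\la\|$. Since $\ip{\la^{k+1}-\la^*}{y^{k+1}-y^*}\le0$, we obtain
\[
\|A(x^{k+1}-x^*)\|^2+\ip{T_ks_k}{x^{k+1}-x^*}
\le-\ip{\la^{k+1}-\la^*}{\Delta\la}-\ip{y^{k+1}-y^*}{\Delta y}+\ip{\Delta y}{\Delta\la}.
\]
The right-hand side equals $\frac12(V_k-V_{k+1}-d_k^2)$, which proves (i). For $k\ge1$, monotonicity of $\partial g$ gives $\ip{\Delta y}{\Delta\la}\le0$, and (ii) follows. Part (iii) follows from $r_0=(\la^0-\la^*)+(y^0-y^*)-M(x^0-x^*)$ and the formula for $r_1-T_0s_0$.
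\end{proof}

Suppose that $(\kappa-1)M\succeq T_0\succeq T_1\succeq\dots\succeq0$. Then (i) telescopes to $\sum_k(d_k^2+\|s_k\|_{T_k}^2)\le\kappa D^2$, and (ii) yields
\begin{equation}\label{fixed}
\sum_{k\ge2}R_k^2\le2\kappa^2D^2 .
\end{equation}
In particular, the classical ADMM and the method with the fixed matrix $B_k=\kappa M$ reach $R_k\le\epsilon$ within $2+2\kappa^2D^2/\epsilon^2$ iterations in every dimension.

\subsection{An upper bound for the BFGS update}

Let $P=I-s_ks_k^\top M/s_k^\top Ms_k$, the $M$-orthogonal projection that annihilates $s_k$. The inverse form of \eqref{bfgs} is equivalent to
\begin{equation}\label{proj}
I-H_{k+1}M=P(I-H_kM)P .
\end{equation}
Hence $B_k\succeq M$ is preserved, which is \cite[Theorem 2.2]{GY}, and so is $B_k\preceq\kappa M$. The matrices $T_k$ need not decrease, so \eqref{fixed} does not apply. The usual trace argument for quasi-Newton methods \cite{BN,RN} gives a much weaker bound.

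\begin{theorem}\label{upper}
There is an absolute constant $C$ such that ADM-BFGS with $B_0\succeq M$ satisfies
\[
\sum_{k\ge2}R_k^2\le C\exp\bigl(24\tr(M^{-1}T_0)\bigr)D^2 .
\]
\end{theorem}

\begin{proof}
Put $\hat e_k=\|T_ks_k\|_{M^{-1}}$, $\hat r_k=\|r_k\|_{M^{-1}}$ and $\pi_k=\hat e_k^2/\|s_k\|_{B_k}^2$, with $\pi_k=0$ if $s_k=0$. Since $\|B_ks_k\|_{M^{-1}}^2\ge\|s_k\|_{B_k}^2+\hat e_k^2$, update \eqref{bfgs} decreases $\tr(M^{-1}T_k)$ by at least $\pi_k$. Thus $\sum_k\pi_k\le\tr(M^{-1}T_0)$. Moreover $\hat e_k^2\le\pi_k\hat r_k^2$, because $\|s_k\|_{B_k}=\|r_k\|_{H_k}\le\hat r_k$.

We have $\|x^{k+1}-x^*\|_M\le\|A(x^{k+1}-x^*)\|+d_k+\sqrt{V_k}$, so Lemma \ref{basic} (i) gives
\begin{equation}\label{Vstep}
V_{k+1}\le V_k-\tfrac12d_k^2+\tfrac52\hat e_k^2+2\hat e_k\sqrt{V_k}.
\end{equation}
Let $\Phi_k=V_k+\hat r_k^2/8$. For $k\ge1$ we have $\hat r_{k+1}\le d_k+\hat e_k$, and therefore
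\[
\Phi_{k+1}\le V_k-\tfrac14(d_k^2+\hat e_k^2)+3\hat e_k^2+2\hat e_k\sqrt{V_k}\le(1+24\pi_k)\Phi_k-\tfrac18R_{k+1}^2 .
\]
Finally $\hat e_0\le\hat r_0$, so \eqref{Vstep} and Lemma \ref{basic} (iii) bound $\Phi_1$ by an absolute multiple of $D^2$. Summation completes the proof.
\end{proof}

\subsection{The exponential lower bound}

For $B_0=\kappa M$ the factor in Theorem \ref{upper} is $\exp(24(\kappa-1)n)$. Our main result shows that an exponential factor is unavoidable.

\begin{theorem}\label{main}
For every $\kappa>2$ there are positive constants $c$, $\epsilon_0$ and $L$ with the following property. For every sufficiently large $n$, there exist a diagonal matrix $A\in\R^{n\times n}$ with entries in $\{0,\sqrt L\}$, a polyhedral convex function $g:\R^n\to\R$, and an initial point with $D=1$, such that ADM-BFGS with $b=0$, $\beta=1$ and $B_0=\kappa M$ satisfies
\[
R_k\ge\epsilon_0\quad\text{for all } 1\le k\le\exp(cn),\qquad\text{and}\qquad \max_{k\le n}\|x^k-x^*\|\ge\exp(cn).
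\]
Moreover $B_k=B_n$ for $n\le k\le\exp(cn)$.
\end{theorem}

\begin{proof}
See Section \ref{s:construction}.
\end{proof}

By \eqref{fixed}, on the same problem and from the same point, the method that never updates $B_0$ reaches $R_k<\epsilon_0$ in a number of iterations that depends only on $\kappa$.

\begin{remark}
Remedy 1 of \cite{GY} stops the update after $\bar k$ iterations. By the last assertion of the theorem, it has the same lower bound whenever $\bar k\ge n$.
\end{remark}

\begin{remark}
The BFGS update is invariant under linear changes of variables. The substitution $x=M^{-1/2}\tilde x$ turns the constraint into $M^{-1/2}\tilde x-y=0$ and the Hessian into $I$. Thus, when a diagonal matrix is allowed in the constraint, the lower bound holds for the scalar initial matrix $\kappa I$.
\end{remark}

\section{Construction of the worst-case problem}\label{s:construction}

We prescribe the iterates first and then find a function that produces them. This strategy is familiar from the counterexamples in \cite{Dai,Mas} and from convex interpolation \cite{THG}.

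The idea is as follows. The secant equation says $T_ks_{k-1}=0$. Hence the proximal term does not resist a step in the previous direction, but it does resist a turn into a direction that has not been learned. Along a slowly turning path this pushes the iterates outward, and for $\kappa>2$ the push exceeds the contraction of ADMM. On a circle, BFGS would eventually learn the radial direction. We use a curve on which it never learns the turning direction, so that the iterates grow geometrically for a number of steps proportional to $n$. We then convert the growth into a displacement along a nearly flat direction, from which the method returns at bounded speed.

Put $\tau=\kappa-1>1$ and $\theta=1-1/\kappa$. We choose, in this order, a small $\delta>0$, a large $\Lambda$, a small $\mu>0$ and a small $\omega>0$, all depending only on $\kappa$. Then $N$ is any sufficiently large integer. In this section and in the appendices we use the following conventions.
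\begin{itemize}
\item The constants $c,C>0$ and those in $O(\cdot)$ depend on $\kappa$, but not on $\delta,\Lambda,\mu,\omega,N$.
\item The constants in $O_\Lambda(\cdot)$ may also depend on $\Lambda$. Those in $O_*(\cdot)$ may depend on everything except $N$.
\item A term $o(1)$ can be made arbitrarily small, uniformly in all indices and in $N$, by choosing first $\mu$ and then $\omega$ small.
\end{itemize}

\subsection{The path}

We work in $\mathcal H=L^2(\R)\times\R^2\times\R$ and pass to a finite-dimensional subspace at the end. Let $\e$ be the unit vector of the last factor. Let $\chi(t)\in L^2(\R)$ be the function $\sigma\mapsto(\sigma-t)_+^4\exp(t-\sigma)$, scaled to have norm one. The curve $\chi$ is of class $C^4$ with bounded derivatives. We have $\ip{\chi(t)}{\chi(t')}=\rho(t-t')$, where $\rho$ is the Fourier transform of a positive multiple of $(1+\sigma^2)^{-5}$. Hence $\rho$ is even, and $\rho$ and its first eight derivatives are continuous and vanish at infinity. With $\rho_2=-\rho''(0)>0$ and $\rho_4=\rho^{(4)}(0)>0$,
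\begin{equation}\label{rho}
\text{both } 1-\rho(t) \text{ and } \rho_2+\rho''(t) \text{ lie between } c\min\{1,t^2\} \text{ and } C\min\{1,t^2\}.
\end{equation}
Define
\[
\gamma(t)=(\chi(t),\,2\mu\cos t,\,\mu\sin t,\,0),\qquad J_0=\operatorname{diag}(I,\tfrac12,2,0),
\]
\[
J=\sqrt{1+\vartheta}\,J_0,\qquad \vartheta=\frac{7\tau\rho_4}{2\rho_2}\,\omega^2,\qquad L=\omega^{-5}.
\]

\medskip\noindent\textbf{The amplitude.} For $k\in\mathbb Z$ let
\[
a_k=\max\{-\delta,\ \Lambda+\omega^3\min\{k,0\}\},\qquad \alpha_0=1,\qquad \alpha_{k-1}=(1+\omega^2a_k)\alpha_k .
\]
Thus $\alpha_k$ grows geometrically for very negative $k$ and decays geometrically for $k\ge0$. Let $k_0$ be the largest negative index with $\alpha_k\le1/N$, let $k_1=\lfloor1/(\Lambda\omega^2)\rfloor$, and let $k_2$ be the smallest positive index with $\alpha_k\le N^{-4}$. Then $k_2-k_0=O_*(\log N)$, and $\alpha_k\ge1/3$ for $-1/\omega<k\le k_1+1$. Put
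\[
p_k=\alpha_k\gamma(\omega k)\quad(k\le k_2),\qquad p_k=0\quad(k>k_2).
\]
Since $\Delta\alpha_k=O_\Lambda(\omega^2\alpha_k)$ and $\Delta^2\alpha_k=O_\Lambda(\omega^4\alpha_k)$, Taylor's formula gives
\begin{equation}\label{diff}
\Delta^ip_k=\omega^i\alpha_k\bigl(\gamma^{(i)}(\omega k)+O_\Lambda(\omega)\bigr),\qquad 0\le i\le3,\quad k\le k_2 .
\end{equation}

\medskip\noindent\textbf{The flat direction.} Let
\[
\eta=\Lambda^{-3/4},\qquad h(z)=\frac{\Lambda\omega^2}{20}(z-\eta)_+^2+\frac{z^2}{2N},\qquad \bar c=\Bigl(1+\frac{\Lambda\omega^2}{10}+\frac1N\Bigr)^{-1}.
\]
Let $w_k=(8\eta/k_1)\sin^2(\pi k/k_1)$ for $0\le k\le k_1$ and $w_k=0$ otherwise, so that $\sum_kw_k=4\eta$. Define $z_k=0$ for $k\le0$ and
\begin{equation}\label{z}
z_k+h'(z_k)=z_{k-1}+w_k\qquad(k\ge1).
\end{equation}
Let $k_3$ be the last index with $z_k\ge\eta/2$. This sequence has three properties.
\begin{enumerate}
\item[(Z1)] $0\le z_k\le4\eta$, $z_{k_1}\ge3\eta$, and $w_k+|\Delta z_k|\le C\eta\Lambda\omega^2$.
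\item[(Z2)] $z_k\ge\eta+\eta\alpha_k$ for $k_1\le k\le k_2$. For all $k\le k_2$ we have $\Delta z_k-\bar c\Delta z_{k-1}=O_\Lambda(\omega^4\alpha_k)$, and this difference vanishes unless $1\le k\le k_1$.
\item[(Z3)] $-\Delta z_k\ge\eta/(2N)$ and $\bar c\le\Delta z_k/\Delta z_{k-1}\le1$ for $k_1<k\le k_3$. Moreover $k_3\ge N/2$.
\end{enumerate}
Property (Z1) follows by summing \eqref{z}, because $0\le h'\le0.4\eta\Lambda\omega^2$ on $[0,4\eta]$. After $k_1$, and while $z_k\ge\eta$, recursion \eqref{z} is affine with ratio $\bar c$ and fixed point $\eta-O_*(1/N)$. For $0\le k\le k_2$ we have $\bar c^{\,k}\ge\alpha_k^{1/8}\ge N^{-1/2}/2$. Hence $z_k-\eta\ge\eta\bar c^{\,k}\ge\eta\alpha_k$ for $k_1\le k\le k_2$. Together with $\Delta w_k=O_\Lambda(\omega^4)$, this proves (Z2). For (Z3), note that $-\Delta z_k=h'(z_k)$ for $k\ge k_1$, and that $z_k=z_{k-1}/(1+1/N)$ once $z_k$ has fallen below $\eta$.

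The path and its steps are
\begin{equation}\label{path}
q_k=p_k+z_k\e,\qquad u_k=2q_{k-1}-q_{k-2},\qquad v_k=u_{k+1}-u_k=2\Delta q_k-\Delta q_{k-1}.
\end{equation}
By \eqref{diff} and (Z3), $v_k\ne0$ for all $k\le k_3$.

\subsection{The regularized matrix along the path}

On $\mathcal H\times\mathcal H$ let $A=\operatorname{diag}(0,\sqrt LI)$, so that $M=\operatorname{diag}(I,(1+L)I)$. Let $\iota u=(u,-Ju/L)$. The inner product of $M$ induces on $\mathcal H$ the inner product
\[
\ip{u}{u'}_*=\ip{\iota u}{M\iota u'}=\ip{u}{u'}+\frac{1+L}{L^2}\ip{Ju}{Ju'} .
\]
Let $P_k$ be the $*$-orthogonal projection that annihilates $v_k$. In accordance with \eqref{proj}, define
\[
E_{k+1}=\theta P_k\quad(k\le k_0),\qquad E_{k+1}=P_kE_kP_k\quad(k>k_0),\qquad \mathcal T_k=(I-E_k)^{-1}-I .
\]
These operators are $*$-self-adjoint, with $0\preceq E_k\preceq\theta I$, $0\preceq\mathcal T_k\preceq\tau I$ and $\mathcal T_kv_{k-1}=0$. The effect of the proximal term is described by
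\[
\phi_k=\mathcal T_kv_k,\qquad \psi_k=\sum_{i\ge0}2^{-i-1}\phi_{k-i},\qquad\text{so that}\quad 2\psi_k-\psi_{k-1}=\phi_k .
\]
Part (ii) of the next lemma is the key property. It says that in the turning direction the proximal term keeps almost all of its initial size $\tau$, however many updates have been made.

\begin{lemma}\label{force}
\begin{enumerate}
\item[(i)] For $k\le k_2$, $\|\phi_k\|+\|\psi_k\|\le C\omega^2\alpha_k$ and $\|\Delta\psi_k\|\le C\omega^3\alpha_k$.
\item[(ii)] For $k\le0$, both $\phi_k$ and $\psi_k$ are orthogonal to $\e$ and equal $\tau\omega^2\alpha_k(\gamma''(\omega k)+o(1))$.
\item[(iii)] For $k_2<k\le k_3$, $\psi_k=O_*(N^{-4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{a:force}.
\end{proof}

\subsection{The function $g$ and the proof of the lower bound}

The intended iterates are
\begin{equation}\label{iter}
x_k=\iota u_k,\qquad
\la_k=\Bigl(\Delta q_k+\psi_k,\ -J(q_k+\psi_k)-\tfrac1LJ(\Delta q_k+\psi_k)\Bigr),\qquad
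y_k=x_k+\Delta\la_k .
\end{equation}
Let $\mathcal I=\{k_0+1,\dots,k_3\}\cup\{\star\}$, where the extra index carries $y_\star=\la_\star=0$.

\begin{lemma}\label{interp}
The parameters can be chosen so that, for every sufficiently large $N$, there are numbers $g_k$, $k\in\mathcal I$, with
\[
S_{kj}:=g_j-g_k+\ip{\la_k}{y_j-y_k}\ge0\qquad\text{for all } k,j\in\mathcal I .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{a:interp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal U$ be the span of $\e$, $\psi_{k_0}$ and $p_{k_0-2},\dots,p_{k_2}$. For $k>k_0$ the operator $\mathcal T_k$ leaves $\mathcal U$ invariant. Hence $x_k,\la_k$ for $k\ge k_0$, and $y_k$ for $k>k_0$, lie in $\mathcal U\times J\mathcal U$. We restrict $A$ to this space, whose dimension is at most $n_N:=2(k_2-k_0+5)=O_*(\log N)$, and define on it
\[
g(y)=\max_{k\in\mathcal I}\ \{g_k-\ip{\la_k}{y-y_k}\}.
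\]
By Lemma \ref{interp}, $-\la_k\in\partial g(y_k)$ for all $k\in\mathcal I$. In particular, the origin is a KKT point.

Start ADM-BFGS with $B_0=\kappa M$ from
\[
x^0=x_{k_0},\qquad \la^0=\la_{k_0},\qquad y^0=Mx^0-\la^0+\kappa M\iota v_{k_0}.
\]
We claim that its $i$th iterate is $(x_k,y_k,\la_k)$ with $k=k_0+i$, for $k_0<k\le k_3$. The choice of $y^0$ gives $x^1=x_{k_0+1}$. Suppose that $x^i=x_k$ and that the earlier iterates are as claimed. Since $x_k-y_k-\la_{k-1}=-\la_k\in\partial g(y_k)$, we get $y^i=y_k$ and $\la^i=\la_k$. By \eqref{proj}, $(I-H_iM)\iota=\iota E_k$, and hence $B_i\iota v_k=M\iota(v_k+\phi_k)$. On the other hand, \eqref{path} and \eqref{iter} give
\[
r_i=2\la_k-\la_{k-1}-A^\top Ax_k=\bigl(v_k+\phi_k,\ -(1+\tfrac1L)J(v_k+\phi_k)\bigr)=M\iota(v_k+\phi_k).
\]
Thus $s_i=\iota v_k$, and the claim follows by induction.

The first block of $\nabla f$ is zero, so $R_i\ge\|\Delta q_k+\psi_k\|$. By \eqref{diff}, (Z3) and Lemma \ref{force}, we have $\|\psi_k\|\le\frac12\|\Delta q_k\|$. Also $\|\Delta q_k\|\ge c\omega/N$ for $k_0<k\le k_1$, and $\|\Delta q_k\|\ge\eta/(2N)$ for $k_1<k\le k_3$. Hence $R_i$ is at least a constant multiple of $1/N$ for $1\le i\le N/2$. Furthermore $D=O_*(1/N)$, while the iterate with $k=0$ has $\|x_k\|\ge1/2$. For $k\ge k_2+3$ all steps $v_k$ are parallel to $\e$, so by \eqref{proj} the matrix does not change after the first of them.

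Finally, divide all iterates by $D$ and replace $g(y)$ by $D^{-2}g(Dy)$. This preserves the iteration and makes the initial distance one. Given a large $n$, take the largest $N$ with $n_N\le n$, which is exponential in $n$, and add unused coordinates to reach dimension $n$. All assertions follow.
\end{proof}

\begin{remark}
Theorem \ref{main} also holds for every convex combination of the BFGS and DFP updates of $B_k$, that is, for the convex Broyden family. To see this, take coordinates with $M=I$ and $\|s\|=1$. Such an update is
\[
T_+=PTP-t\,\frac{(PTs)(PTs)^\top}{1+s^\top Ts},\qquad t\in[0,1],
\]
where $t=1$ is BFGS. It satisfies $T_+s=0$, $0\preceq T_+\preceq\tau I$ and $\|T_+-T\|\le C\|Ts\|$. By \eqref{proj} the BFGS update preserves the order of matrices. Hence, along the same steps, the Broyden matrices dominate the BFGS matrices, and inherit the lower estimate \eqref{unlearned} below. The rest of the proof is unchanged.
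\end{remark}

\section{A remedy via the symmetric rank-one update}\label{s:remedy}

The growth in Theorem \ref{main} is possible because $T_k$ is not monotone. The symmetric rank-one (SR1) update replaces $T$ by $T-Tss^\top T/s^\top Ts$ when $Ts\neq0$, and it is monotone. Started from $M\preceq B_0\preceq\kappa M$, it therefore satisfies \eqref{fixed}. That bound still depends on $\kappa$, which is at least the condition number of $M$ when $B_0$ is scalar. We remove this dependence by approaching $M$ from below.

\medskip
\noindent\textbf{Algorithm (ADM-SR1).} Set $B=\beta I$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $s=B^{-1}r_k$ and $l=Ms-r_k$.
\item If $\|l\|_{B^{-1}}>\frac13\|r_k\|_{B^{-1}}$, replace $B$ by $B+ll^\top/s^\top l$ and return to step 1. We call this a null step.
\item Otherwise set $B_k=B$ and $s_k=s$, and complete iteration \eqref{admm}.
\end{enumerate}
Each pass through step 1 costs one product with $M$, and the inverse of $B$ is kept by the Sherman--Morrison formula. Updating a low-rank model only when a progress test fails is the principle used for matrix games in \cite{KOS}. Low-rank approximations inside ADMM are obtained by a randomized sketch in \cite{ZFU}. The method above is deterministic and needs no estimate of the rank or of an eigenvalue.

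\begin{theorem}\label{remedy}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. The total number $\bar m$ of null steps of ADM-SR1 satisfies
\[
\bar m\le\operatorname{rank}A,\qquad (4/3)^{\bar m}\le\prod_{i\le\bar m}(1+\sigma_i^2/\beta),
\]
and $\sum_{k\ge2}R_k^2\le28D^2$. Hence an iterate with $R_k\le\epsilon$ is reached with at most
\[
28D^2/\epsilon^2+3.5\log\det(I+A^\top A/\beta)+3
\]
products with $M$.
\end{theorem}

\begin{proof}
Let $G=M-B$, so that $l=Gs$. A null step replaces $G$ by $G-Gss^\top G/s^\top Gs$. Thus $0\preceq G\preceq A^\top A$ throughout, and each null step lowers the rank of $G$. It also multiplies $\det B$ by
\[
1+\frac{\|l\|_{B^{-1}}^2}{s^\top l}\ge1+\frac{\|l\|_{B^{-1}}}{\|r_k\|_{B^{-1}}}>\frac43 .
\]
Since $B-I\preceq A^\top A$ has rank at most $\bar m$, the bounds on $\bar m$ follow.

Now let $\hat r_k=\|r_k\|_{H_k}$ and $G_k=-T_k$. An accepted step satisfies $\|G_ks_k\|_{H_k}\le\hat r_k/3$, and hence $s_k^\top G_ks_k\le\hat r_k^2/3$. Because
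\[
2\ip{G_ks_k}{x^{k+1}-x^*}\le\tfrac12s_k^\top G_ks_k+2\|A(x^{k+1}-x^*)\|^2,
\]
Lemma \ref{basic} (i) gives $V_{k+1}\le V_k-d_k^2+\hat r_k^2/6$. We have $M^{-1}\preceq H_{k+1}\preceq H_k\preceq I$. For $k\ge1$, Lemma \ref{basic} (ii) therefore yields
\[
\hat r_{k+1}^2\le(d_k+\hat r_k/3)^2\le\tfrac32d_k^2+\tfrac13\hat r_k^2,\qquad R_{k+1}^2\le2d_k^2+\tfrac29\hat r_k^2 .
\]
Consequently $\Phi_k=V_k+\hat r_k^2/3$ satisfies $\Phi_{k+1}\le\Phi_k-R_{k+1}^2/4$.

It remains to bound $\Phi_1$. From $\|s_0\|_M^2\le\frac43\hat r_0^2$ and $\hat r_0^2\le\|r_0\|_{M^{-1}}\|s_0\|_M$, Lemma \ref{basic} (iii) gives $\hat r_0\le2D$. Then $V_1\le\frac53D^2$ and $\hat r_1\le\sqrt{2V_0}+\sqrt{2V_1}+\hat r_0/3\le4D$, so $\Phi_1\le7D^2$.
\end{proof}

\section{Conclusions}\label{s:conclusions}

We have shown that, for $B_0=\kappa M$ with $\kappa>2$, the worst-case number of iterations of ADM-BFGS at a fixed small accuracy is $\exp(\Theta(n))$. The secant pairs in our example are exact, and every matrix lies between $M$ and $\kappa M$. Even so, the update makes the method exponentially slower than it is with $B_0$ fixed. A monotone rank-one update avoids this, and recovers the complexity of the classical ADMM with matrix-vector products only.

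The lower bound is a worst-case statement. We have not computed its constants, and the function $g$ is built for the purpose from exponentially many affine pieces. Our construction does not cover $1<\kappa\le2$. Nor does it cover the setting of the experiments in \cite{GY}, namely the $l_1$ penalty, or a scalar $B_0$ together with the constraint $x=y$. These cases are left for future work.

\appendix

\section{Proof of Lemma \ref{force}}\label{a:force}

\noindent\textbf{Parts (i) and (iii).} Let $k\le k_2$ and $\hat v_k=v_k-\bar cv_{k-1}$, so that $\phi_k=\mathcal T_k\hat v_k$. By \eqref{diff} and (Z2),
\begin{equation}\label{vhat}
\hat v_k=\omega^2\alpha_k\bigl(\gamma''(\omega k)+O_\Lambda(\omega)\bigr),\qquad \|\Delta\hat v_k\|\le C\omega^3\alpha_k,\qquad \|v_k\|\ge c\omega\alpha_k .
\end{equation}
Hence $\|\phi_k\|\le C\omega^2\alpha_k$, and the angle between $v_k$ and $v_{k-1}$ is $O(\omega)$. Since $E_kv_{k-1}=0$, it follows that $\|E_{k+1}-E_k\|\le C\omega$, and therefore $\|\mathcal T_{k+1}-\mathcal T_k\|\le C\omega$. Thus
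\[
\Delta\phi_k=\mathcal T_k\Delta\hat v_k+(\mathcal T_k-\mathcal T_{k-1})\hat v_{k-1}=O(\omega^3\alpha_k).
\]
Averaging with the weights $2^{-i-1}$ proves (i), because $\alpha_{k-i}\le(1+\Lambda\omega^2)^i\alpha_k$.

For $k_2<k\le k_3$, property (Z3) gives a bounded scalar $c'$ such that $v_k-c'v_{k-1}$ is orthogonal to $\e$. This vector is $O_*(N^{-4})$, and so is $\phi_k$. Together with (i), this proves (iii).

\medskip
\noindent\textbf{Part (ii).} Products of the projections $P_k$ approximate parallel transport in the normal spaces of $\gamma$. We first study this transport and then return to the products.

Let $\mathcal N_t$ be the seven-dimensional space of vectors orthogonal to $\e$ whose $L^2$ component vanishes on $(-\infty,t)$ and equals $\exp(-\sigma)$ times a polynomial of degree at most four on $(t,\infty)$. Let $\mathcal V_t=\mathcal N_t\oplus L^2(-\infty,t)$, and let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t$. The spaces $\mathcal V_t$ increase with $t$, and $\gamma(t),\gamma'(t),\gamma''(t)\in\mathcal N_t$. Consider solutions of
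\begin{equation}\label{ode}
X'=-\nu\gamma',\qquad \nu=\ip{X}{\gamma''}/\|\gamma'\|^2,\qquad \ip{X}{\gamma'}=0 .
\end{equation}
The equation preserves the orthogonality condition and the norm of $X$.

We claim that there is $\bar q<1$, depending only on $\mu$, such that $X(t)\in\mathcal N_t$ implies
\begin{equation}\label{escape}
\Pi_{t-1}X(t-1)\in\mathcal N_{t-1},\qquad \|\Pi_{t-1}X(t-1)\|\le\bar q\,\|X(t)\| .
\end{equation}
We have
\begin{equation}\label{integral}
X(t-1)=X(t)+\int_{t-1}^t\nu(t')\gamma'(t')\,dt' .
\end{equation}
Its $L^2$ component vanishes on $(-\infty,t-1)$, which gives the first assertion. Suppose that $\|\Pi_{t-1}X(t-1)\|=\|X(t)\|$, so that $X(t-1)\in\mathcal N_{t-1}$. The operator $(1+d/d\sigma)^5$ maps $\chi(t')$ to a fixed nonzero multiple of the Dirac mass at $t'$. Apply it to the $L^2$ component of \eqref{integral}, in the sense of distributions on $(t-1,t)$. Both $X(t-1)$ and $X(t)$ are annihilated there, and the integral becomes a nonzero multiple of $\nu'$. Hence $\nu$ is constant.

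It follows that $X+\nu\gamma$ is a constant vector on $[t-1,t]$. This vector lies in $\mathcal N_t\cap\mathcal N_{t-1}$, so it has the form $(0,b_1,b_2,0)$. Taking the inner product with $\gamma'$ gives
\[
-\tfrac32\nu\mu^2\sin2t'=-2\mu b_1\sin t'+\mu b_2\cos t'\qquad\text{on }[t-1,t].
\]
Thus $\nu=b_1=b_2=0$ and $X=0$. So the norm decreases strictly for every nonzero $X(t)$. Up to a translation of $L^2(\R)$, the problem depends continuously and $2\pi$-periodically on $t$. Since $\mathcal N_t$ is finite-dimensional, compactness gives a uniform $\bar q<1$.

The component of $X(t-1)$ orthogonal to $\mathcal V_{t-1}$ is unchanged by \eqref{ode} at all earlier times. We can therefore iterate \eqref{escape}, and obtain
\begin{equation}\label{decay}
\|\Pi_{t-S}X(t-S)\|\le\bar q^{\,S}\|X(t)\|,\qquad S=1,2,\dots
\end{equation}

Now let $k_0<k\le0$ and $t=\omega k$. Let $X$ solve \eqref{ode}, where $X(t)\in\mathcal N_t$ is the component of $\gamma''(t)$ orthogonal to $\gamma'(t)$. Put $X_{k-1}=P_{k-1}\gamma''(t)$ and $X_i=P_iX_{i+1}$ for $i<k-1$. Since $\ip{X_{i+1}}{v_{i+1}}_*=0$,
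\[
X_i=X_{i+1}+\frac{\ip{X_{i+1}}{\Delta v_{i+1}}_*}{\|v_i\|_*^2}\,v_i .
\]
By \eqref{diff}, this is an Euler step of length $-\omega$ for \eqref{ode}, with local error $O_\Lambda(\omega^2)$. For fixed $S$ and $\mu$, Gronwall's inequality shows that $X_i-X(\omega i)\to0$ as $\omega\to0$, uniformly for $t-S-\omega\le\omega i<t$.

Let $j$ be the largest index with $\omega j\le t-S$. If $j\le k_0$, then $\|X_{k_0}\|$ is close to $\|X(\omega k_0)\|=\|X(t)\|$. If $j>k_0$, then $X_{k_0}-X_j\in\mathcal V_{t-S}$, because $v_i\in\mathcal V_{\omega i}$ for $i\le0$. In this case \eqref{decay} gives
\[
\|X_{k_0}\|\ge\|(I-\Pi_{t-S})X_j\|\ge(1-\bar q^{\,2S})^{1/2}\|X(t)\|-\|X_j-X(t-S)\| .
\]
Choosing $S$ large and then $\omega$ small, we obtain in both cases
\begin{equation}\label{unlearned}
\ip{X_{k-1}}{E_kX_{k-1}}_*=\theta\|X_{k_0}\|_*^2\ge\theta\|X_{k-1}\|_*^2-o(1).
\end{equation}
Since $0\preceq E_k\preceq\theta I$, this implies $(\theta I-E_k)X_{k-1}=o(1)$. We have $\tau I-\mathcal T_k=\kappa(I-E_k)^{-1}(\theta I-E_k)$ and $\ip{\gamma'}{\gamma''}=O(\mu^2)$. Therefore
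\[
\mathcal T_k\gamma''(t)=\mathcal T_kX_{k-1}=\tau X_{k-1}+o(1)=\tau\gamma''(t)+o(1).
\]
For $k\le k_0$ the same formula holds because $\mathcal T_k=\tau P_{k-1}$. By \eqref{vhat} we get the asserted form of $\phi_k$, and averaging gives that of $\psi_k$. Finally, all $v_i$ with $i\le0$ are orthogonal to $\e$, and hence so are $\phi_k$ and $\psi_k$. \qed

\section{Proof of Lemma \ref{interp}}\label{a:interp}

We call an index \emph{resting} if it is $\star$ or lies in $(k_2,k_3]$, and we put $z_\star=w_\star=0$. In Steps 1--4 we replace the data at resting indices by the ideal values
\[
y_k=(z_k\e,0),\qquad \la_k=(-h'(z_k)\e,0),
\]
and read $\alpha_k$, $p_k$, $\Delta p_k$, $\psi_k$ and $\Delta\psi_k$ as zero there. Step 5 removes this idealization. Define
\[
\zeta_k=\max\{a_k-\rho_2/2,\ \delta\},\qquad
g_k=h(z_k)+h'(z_k)\ip{\e}{\Delta\psi_k}+\omega^2\zeta_k\alpha_k^2-\ip{Jp_k}{J\Delta\psi_k},
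\]
so that $g_k=h(z_k)$ at resting indices. Let $\mathcal B_{kj}=h(z_j)-h(z_k)-h'(z_k)(z_j-z_k)\ge0$. We shall show that
\begin{equation}\label{goal}
S_{kj}\ge\tfrac12\mathcal B_{kj}+c\,\omega^4(\alpha_k^2+\alpha_j^2)\qquad(k\ne j).
\end{equation}

\medskip\noindent\textbf{Step 1: decomposition.}
Since $J\e=0$, equations \eqref{path} and \eqref{iter} give
\[
y_k=\bigl(q_k+\Delta\psi_k,\ -J(\Delta p_k+\Delta\psi_k)+O(\alpha_k/L)\bigr),\qquad
\la_k=\bigl(\Delta q_k+\psi_k,\ -J(p_k+\psi_k)+O(\alpha_k/L)\bigr).
\]
Using $\Delta z_k=w_k-h'(z_k)$, we expand
\[
S_{kj}=\mathcal B_{kj}+w_k(z_j-z_k)+W_{kj}+F_{kj}+\mathcal E_{kj},
\]
where
\begin{align*}
W_{kj}&=\omega^2(\zeta_j\alpha_j^2-\zeta_k\alpha_k^2)+\ip{\Delta p_k}{p_j-p_k}+\ip{Jp_k}{J(\Delta p_j-\Delta p_k)},\\
F_{kj}&=\ip{\psi_k}{q_j-q_k}+\ip{\Delta p_k}{\Delta\psi_j-\Delta\psi_k}+\ip{J\psi_k}{J(\Delta p_j-\Delta p_k)}-\ip{J(p_j-p_k)}{J\Delta\psi_j}.
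\end{align*}
The remainder $\mathcal E_{kj}$ consists of the terms with a factor $1/L$, the terms quadratic in $\psi$, and
\[
w_k\ip{\e}{\Delta\psi_j-\Delta\psi_k}+(h'(z_j)-h'(z_k))\ip{\e}{\Delta\psi_j}.
\]
Here $w_k=O_\Lambda(\omega^2\alpha_k)$. Since $h$ is convex with a $1$-Lipschitz derivative, $(h'(z_j)-h'(z_k))^2\le2\mathcal B_{kj}$. Lemma \ref{force} (i) therefore yields
\[
|\mathcal E_{kj}|\le\tfrac14\mathcal B_{kj}+O_\Lambda(\omega^5)(\alpha_k^2+\alpha_j^2).
\]
For \eqref{goal} it thus suffices to prove
\begin{equation}\label{goal2}
\tfrac14\mathcal B_{kj}+w_k(z_j-z_k)+W_{kj}+F_{kj}\ge c\,\omega^4(\alpha_k^2+\alpha_j^2).
\end{equation}
Put $\ell=j-k$. A pair of non-resting indices is \emph{near} if $|\omega\ell|\le\delta$, and \emph{middle} if $\delta<|\omega\ell|\le\omega^{-1/2}$. All other pairs are \emph{distant}.

\medskip\noindent\textbf{Step 2: the term $W_{kj}$.}
Let $K_{kj}=-\ip{\Delta p_k}{p_j}-\ip{J_0p_k}{J_0\Delta p_j}$, so that
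\begin{equation}\label{W}
W_{kj}=\omega^2(\zeta_j\alpha_j^2-\zeta_k\alpha_k^2)+K_{kk}-K_{kj}+\vartheta\ip{J_0p_k}{J_0(\Delta p_j-\Delta p_k)} .
\end{equation}
With $\tilde\rho(t)=\rho(t)+\frac52\mu^2\cos t$, the products $\ip{\gamma(t)}{\gamma(t')}$ and $\ip{J_0\gamma(t)}{J_0\gamma(t')}$ equal $\tilde\rho(t-t')\pm\frac32\mu^2\cos(t+t')$, respectively. Writing $m_k=1+\omega^2a_k$, we find for non-resting indices
\begin{align*}
\frac{K_{kj}}{\alpha_k\alpha_j}&=m_k\tilde\rho(\omega\ell+\omega)+m_j\tilde\rho(\omega\ell-\omega)-2\tilde\rho(\omega\ell)+\tfrac32\mu^2(m_k-m_j)\cos(\omega(k+j-1))\\
&=\omega^2\bigl[\rho''(\omega\ell)+(a_k+a_j)\rho(\omega\ell)+o(1)\bigr].
\end{align*}
The last term of \eqref{W} is $O(\omega^3)\alpha_k(\alpha_k+\alpha_j)$. For middle pairs, $\alpha_j/\alpha_k=1+o(1)$ and $a_j-a_k=o(1)$. For distant pairs, $K_{kj}=o(1)\,\omega^2\alpha_k\alpha_j$. Hence
\begin{align}
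W_{kj}&=\omega^2\alpha_k^2\bigl[2a_k(1-\rho(\omega\ell))-\rho_2-\rho''(\omega\ell)+o(1)\bigr]&&\text{(middle)},\label{Wmid}\\
W_{kj}&=\omega^2\bigl[(\zeta_j+o(1))\alpha_j^2+(2a_k-\rho_2-\zeta_k+o(1))\alpha_k^2\bigr]&&\text{(distant)}.\label{Wfar}
\end{align}

For near pairs, replacing $m_j,\zeta_j$ by $m_k,\zeta_k$ changes \eqref{W} by $O(\omega^5|\ell|\alpha_k^2)$. After this replacement, $K_{kj}=\alpha_k\alpha_j\Gamma(\omega\ell)$, where $\Gamma$ is even and
\[
\Gamma(0)=\omega^2(2a_k-\rho_2+o(1)),\qquad \Gamma''(t)=\omega^2\bigl(\rho^{(4)}(t)+2a_k\rho''(t)+o(1)\bigr).
\]
Moreover $\alpha_j/\alpha_k=1-\omega^2\ell(a_k+o(1))$. By \eqref{diff}, the last term of \eqref{W} is $\vartheta\omega^2\alpha_k^2\ell(-\rho_2+O(\delta))$. Absorbing $o(1)$ into $O(\delta)$, we obtain
\begin{equation}\label{Wnear}
\frac{W_{kj}}{\omega^4\alpha_k^2}=\bigl(a_k\rho_2-\tfrac12\rho_4\bigr)\ell^2-\bigl[2a_k(\delta+\tfrac12\rho_2-a_k)_++\tfrac72\tau\rho_4\bigr]\ell+O(\delta)(1+|a_k|)\ell^2\qquad\text{(near)}.
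\end{equation}

We also record two facts about $F_{kj}$. First, by Lemma \ref{force} (i),
\begin{equation}\label{Ffar}
F_{kj}=\ip{\psi_k}{q_j-q_k}+O(\omega^3)(\alpha_k^2+\alpha_j^2)
\end{equation}
for all pairs. If $k$ is resting, then \eqref{Wfar}, \eqref{Ffar} and $\zeta_j\ge\delta$ already give \eqref{goal2}. Second, we have $\ip{\phi_i}{v_{i-1}}_*=0$ and $v_{i-1}=\Delta q_i-\Delta^3q_i$. Hence, for $k\le k_2$,
\begin{equation}\label{normal}
\ip{\psi_k}{\Delta q_k}=\sum_{i\ge0}2^{-i-1}\ip{\phi_{k-i}}{\Delta q_k-\Delta q_{k-i}+\Delta^3q_{k-i}}+O(\omega^8\alpha_k^2).
\end{equation}

\medskip\noindent\textbf{Step 3: indices $k\le-1/\omega$, and the choice of $\delta$.}
Here $w_k=0$ and Lemma \ref{force} (ii) applies. For a middle pair, \eqref{Wmid} and \eqref{Ffar} give
\[
W_{kj}+F_{kj}=\omega^2\alpha_k^2\bigl[(\tau-1)(\rho_2+\rho''(\omega\ell))+2a_k(1-\rho(\omega\ell))+o(1)\bigr].
\]
Since $\tau>1$ and $a_k\ge-\delta$, \eqref{rho} shows that this is at least $c\delta^2\omega^2\alpha_k^2$ for small $\delta$. For a distant pair,
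\[
W_{kj}+F_{kj}=\omega^2\bigl[(\zeta_j+o(1))\alpha_j^2+((\tau-1)\rho_2+2a_k-\zeta_k+o(1))\alpha_k^2\bigr],
\]
where $\zeta_j\ge\delta$ and $2a_k-\zeta_k\ge-3\delta$. In both cases \eqref{goal2} holds.

Now consider a near pair. Then $j\le0$, so $q=p$ at all indices involved. Let $\Theta=\tau\rho_4\omega^4\alpha_k^2$. By \eqref{diff}, Lemma \ref{force} (ii), \eqref{normal} and $\sum_ii2^{-i-1}=1$, we have for $i\in\{k,j\}$
\[
\ip{\psi_i}{\Delta p_i}=\Theta(1+o(1)),\qquad \ip{\phi_i}{\Delta p_i}=o(1)\Theta,\qquad \ip{\Delta\psi_i}{\Delta p_i}=-\Theta(1+o(1)).
\]
The last relation uses $\Delta\psi_i=\phi_i-\psi_i$. For $i$ between $k$ and $j$ we have $\ip{\psi_k}{\Delta^2p_i}=\Theta(1+O(\delta))$. Moreover $\|(J^2-I)\Delta^rp_i\|=o(1)\,\omega^r\alpha_i$ for $r=1,2$, so $J$ may be dropped from $F_{kj}$. Up to an error $O(\delta)\Theta\ell^2$, the four terms of $F_{kj}$ are therefore
\[
\Theta\bigl(\ell+\tfrac12\ell(\ell+1)\bigr),\qquad 0,\qquad \Theta\ell,\qquad \Theta\ell .
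\]
Their sum is $\Theta(\frac12\ell^2+\frac72\ell)$. Its linear part cancels the term $\frac72\tau\rho_4\ell$ in \eqref{Wnear}, which is the purpose of $\vartheta$. Since $|\ell|\le\ell^2$,
\[
\frac{W_{kj}+F_{kj}}{\omega^4\alpha_k^2\ell^2}\ge\tfrac12(\tau-1)\rho_4+\bigl[a_k\rho_2-2|a_k|(\delta+\tfrac12\rho_2-a_k)_+\bigr]-C\delta(1+|a_k|).
\]
The bracket is at least $-C\delta$ for all $a_k\ge-\delta$, and it equals $a_k\rho_2$ for $a_k\ge\rho_2$. Hence the right-hand side is at least $\frac14(\tau-1)\rho_4$ for small $\delta$, whatever the value of $\Lambda$. We now fix $\delta$.

\medskip\noindent\textbf{Step 4: indices $-1/\omega<k\le k_2$, and the choice of $\Lambda$.}
Here $a_k=\Lambda+o(1)$, and we use only Lemma \ref{force} (i). For middle and distant pairs and large $\Lambda$, \eqref{Wmid}, \eqref{Wfar}, \eqref{Ffar} and (Z1) give
\begin{gather*}
W_{kj}\ge\omega^2\bigl(c\delta^2\Lambda\alpha_k^2+\tfrac12\delta\alpha_j^2\bigr),\\
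|F_{kj}|+w_k|z_j-z_k|\le C\omega^2\alpha_k(\alpha_k+\alpha_j+|z_j-z_k|)+C\omega^3\alpha_j^2 .
\end{gather*}
If $|z_j-z_k|\le\alpha_k$, then \eqref{goal2} follows for large $\Lambda$. Otherwise $k>k_1$, because $4\eta<1/3$. By (Z2), $h$ is then strongly convex with modulus $\Lambda\omega^2/10$ within distance $\eta\alpha_k$ of $z_k$. Convexity gives
\[
\mathcal B_{kj}\ge\frac{\Lambda\omega^2}{20}\,\eta\alpha_k|z_j-z_k|=\frac{\Lambda^{1/4}}{20}\,\omega^2\alpha_k|z_j-z_k| .
\]
Thus $\frac14\mathcal B_{kj}$ absorbs the term containing $|z_j-z_k|$, and \eqref{goal2} holds again.

For near pairs, \eqref{Wnear} gives $W_{kj}\ge c\Lambda\omega^4\alpha_k^2\ell^2$. Let $\Omega_i=\omega^2\alpha_i+\omega|\Delta z_i|$. By \eqref{diff} and (Z2), $\|\Delta^2q_i\|\le C\Omega_i$ and $\Omega_{i-1}/\Omega_i=1+O_\Lambda(\omega^2)$. Hence \eqref{normal}, Lemma \ref{force} (i) and (Z1) imply
\[
|F_{kj}|\le C\omega^2\alpha_k\Omega_k\ell^2\le C\Omega_k^2\ell^2,\qquad
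w_k|z_j-z_k|\le C\eta^2\Lambda^2\omega^4\alpha_k^2|\ell|\le C\Lambda^{1/2}\Omega_k^2\ell^2 .
\]
If $\min\{k,j\}\le k_1$, then $\Omega_k\le2\omega^2\alpha_k$ by (Z1). Otherwise $z_k,z_j>\eta$, and (Z2) gives $\mathcal B_{kj}\ge c\Lambda\omega^2(\Delta z_k)^2\ell^2$. In either case
\[
W_{kj}+\tfrac14\mathcal B_{kj}\ge c\Lambda\Omega_k^2\ell^2,
\]
which proves \eqref{goal2} for large $\Lambda$. We fix $\Lambda$, and then fix $\mu$ and $\omega$ so small that all the preceding estimates hold. This establishes \eqref{goal}.

\medskip\noindent\textbf{Step 5: the true data.}
The ideal data at $\star$ are the true ones. For $k_2<k\le k_3$, Lemma \ref{force} shows that the true and ideal values of $y_k$ and $\la_k$ differ by $O_*(N^{-4})$. All data are bounded independently of $N$. Hence $S_{kj}$ changes by $O_*(N^{-4})$, and only when one of its indices lies in $(k_2,k_3]$.

Consider such a pair with $k\ne j$. If the other index lies in $[1,k_1]$, its amplitude is at least $1/3$, and the right-hand side of \eqref{goal} is bounded below independently of $N$. Otherwise $|z_j-z_k|\ge\eta/(2N)$, by (Z3) and the definition of $k_3$. Since $h$ is strongly convex with modulus $1/N$, this gives $\mathcal B_{kj}\ge\eta^2/(8N^3)$. In both cases \eqref{goal} dominates the change for large $N$, so $S_{kj}\ge0$ for the true data. \qed

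\end{document}
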